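# Following the Offline Optimum from Hits Alone: Near-Tight Competitive Bounds for Caching with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cache that stores $M$ out of $F$ equal-size files and observes a request only when it is a hit. There is at most one request per period, and the request sequence is arbitrary but fixed in advance. A period without a hit counts as a miss and costs $1$, and fetching a file costs $w\ge1$. We compare the cache with every clairvoyant schedule of the same capacity, which may change its content at any time. For each $0<\epsilon\le1$ we give a randomised policy whose expected cost is at most $(1+\epsilon)L+Cw(K+M)$ against every schedule with $L$ misses and $K$ fetches. Here $C=O\big((F/\epsilon+1/\epsilon^2)\log^3(F/\epsilon)\big)$ does not depend on the horizon. For $F\ge2M$ and $w=1$, this factor is optimal up to polylogarithmic terms. Deterministic policies need a factor of at least $(\binom FM-1)/(wM)$.

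## I. Introduction

An edge cache is useful only while it holds what nearby users want, and what they want changes. Blasco and Gündüz [1] studied an infostation that advertises its content. Requests for other files go to the cellular network, and the cache controller (CC) never sees them. The CC can learn about a file only by paying to fetch it. They assumed stationary demand and bounded the regret against a fixed cache content. They also noted that the least recently used (LRU) policy cannot be run in this model, and replaced it with a heuristic.

This leaves a basic question open. Can a cache that sees only its hits follow changing demand, and at what price? Regret against a fixed content does not answer it, because every fixed content may be poor. The natural benchmark is the one used for LRU, namely the best schedule in hindsight.

We answer the question for equal-size files and arbitrary request sequences fixed in advance. Our contributions are as follows.

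- We give a policy that pays $1+\epsilon$ times the misses of any schedule and $\tilde O(F/\epsilon+1/\epsilon^2)$ times its fetch cost, plus a start-up term. It uses no extra capacity, and no term depends on the horizon. Throughout, a tilde on $O$ or $\Theta$ hides polylogarithmic factors.
- We show that this trade-off is optimal up to polylogarithmic factors when $F\ge 2M$ and a fetch costs as much as a miss.
- We deduce that the ordinary randomised competitive ratio is $\tilde\Theta(F)$ for $F\ge2M$. For a fixed fetch cost, the deterministic ratio is then exponential in $M$.
- We obtain dynamic regret bounds that depend on the misses of the schedule in place of the horizon.

Section II reviews earlier work and Section III defines the model. Section IV presents the policy and its guarantee, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

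Caching from hits with stationary demand is studied in [1], [2]. For arbitrary demand, [3] obtains regret $O(FM\sqrt N)$ over $N$ periods; see also [4]. With fetch costs, the general semi-bandit algorithm of Dong and Tan [5] gives regret $\tilde O((wF)^{1/3}(MN)^{2/3}+FM)$. The exponent $2/3$ is necessary for bandits with switching costs [6], [7], and [8] determines for which feedback graphs it can be avoided. All these results compare with a fixed action.

When all requests are visible, paging has competitive ratio $M$ for deterministic policies [9] and $\Theta(\log M)$ for randomised ones [10]. Blum, Burch and Kalai [11] introduced *finely competitive* paging, which accounts for misses and fetches separately, and Bansal, Buchbinder and Naor [12] sharpened their bound. We use this kind of guarantee without showing the misses to the policy. The traversal algorithm for metrical task systems [13] needs only the cost of the current state. However, its ratio is linear in the number of states, which here is at least $\binom FM$.

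Our policy borrows several devices: sample-and-hold [14], the reward–inaction update of learning automata [15], entropy projections for tracking [16], systematic sampling [17], and lazy resampling that preserves a distribution [18]. Reacting inside a block to compensate for the errors caused by blocking appears in Shi, Lin and Jiao [19] and in the detours of Gan [7]. Property 3 below is an exact inequality in that spirit. To our knowledge, no finely competitive guarantee was previously known for caching from hits.

## III. System Model

The library is $\mathcal F=\{1,\dots,F\}$. Files have unit size and the capacity is $M$, with $1\le M<F$. The requests $f_1,\dots,f_N\in\mathcal F\cup\{0\}$ are fixed in advance. The *null request* $0$ stands for an idle period or for content that cannot be cached.

In period $t$ the CC chooses $\mathcal M^t\subseteq\mathcal F$ with $|\mathcal M^t|\le M$, starting from $\mathcal M^0=\emptyset$. If $f_t\in\mathcal M^t$, it observes $f_t$. Otherwise the period is a *miss*, and the CC observes only that there was no hit. A policy may be randomised and does not know $N$.

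A *schedule* $\mathcal A=(\mathcal A^t)$ is any sequence of feasible contents with $\mathcal A^0=\emptyset$. Its misses, fetches and cost are
$$L(\mathcal A)=\sum_t\mathbb I\{f_t\notin\mathcal A^t\},\qquad K(\mathcal A)=\sum_t|\mathcal A^t\setminus\mathcal A^{t-1}|,\qquad J=L+wK,$$
where $w\ge1$. The quantity $N-J$ is the cache efficiency of [1].

## IV. Following the Optimal Cache Content: Competitive Bound

### A. Fine competitiveness

A policy $\pi$ is **$(\epsilon,C)$-competitive** if there is a constant $c_0$ such that, for all request sequences of all lengths and all schedules $\mathcal A$,
$$\mathbb E J(\pi)\le(1+\epsilon)L(\mathcal A)+CwK(\mathcal A)+c_0 .$$
Let $C^*(\epsilon)$ be the infimum of the achievable values of $C$.

### B. The probe, hold and reinforce algorithm

We describe the policy, called PHR, for $w=1$. Appendix A-E reduces general $w$ to this case. Logarithms are natural. Let $\delta\in(0,1)$ solve $\delta\log(4/\delta)=10^{-6}\epsilon$, and put
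$$D=2F+\frac1\delta,\qquad \eta=\frac\delta D,\qquad \tilde\eta=-\log(1-\eta),\qquad \gamma=\eta^3,\qquad \Lambda=\log\frac1\gamma .$$
Then $\eta\le\tilde\eta\le\eta/(1-\eta)\le2\eta$ and $F\eta\le\delta/2$.

**State.** The CC keeps a vector $y\in[\gamma,1-\gamma]^F$ with $\sum_fy_f=M$. Write $u_f=1-y_f$. Let $\mathcal I$ be a set of $M$ files with the largest $y_f$, and define
$$\Phi_{\mathcal S}(y)=\sum_{f\in\mathcal S}\log\frac1{y_f}+\sum_{f\in\mathcal F\setminus\mathcal S}\log\frac1{u_f},\qquad \kappa=\Phi_{\mathcal I}(y),\qquad V=\sum_{f\in\mathcal I}u_f=\sum_{f\notin\mathcal I}y_f .$$
The set $\mathcal I$ minimises $\Phi_{\mathcal S}(y)$ among sets of size $M$. We have $\kappa\ge2V$, and $\kappa\le3V$ whenever $V\le1/3$.

To *normalise* a vector $y^+\ge y$, first cap its entries at $1-\gamma$. Then lower all log-odds at a common speed until the sum is $M$, freezing any entry that reaches $\gamma$.

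**Epochs.** While $\kappa>\delta$, time is divided into epochs during which $y$ is fixed. Define
$$v_f=\min\Big\{1,\frac{3u_f}{\min(\kappa,1)}\Big\},\qquad n=\sum_{f\in\mathcal F}(v_f-u_f),\qquad q=\frac\delta n .$$
Raising every probability of absence from $u_f$ to $v_f$ would free $n$ slots. A file is *settled* if $v_f<n/(2D)$, and *active* otherwise. The *probe vector* is
$$z_f=1\ \text{ for settled } f,\qquad z_f=1-\Big(1-\frac n{2F}\Big)v_f\ \text{ for active } f .$$
The null request is treated as active, with $u_0=v_0=1$ and $z_0=0$.

Some files become *marked* during an epoch. Let $\mathcal B$ be the set of marked files, let $b=\sum_{f\in\mathcal B}v_f$, and let $b_a$ be the part of $b$ due to active files. The *working vector* $x$ is given by
$$1-x_f=\begin{cases}u_f+(v_f-u_f)\min(1,b/n),&f\notin\mathcal B,\\ 0,&f\in\mathcal B\text{ settled},\\ v_f\,(b-n)_+/b_a,&f\in\mathcal B\text{ active}.\end{cases}\tag{1}$$

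**Rounding.** To round a vector with an offset $\xi$ uniform on $[0,1)$, lay out consecutive half-open intervals whose lengths are its entries, starting with the files of $\mathcal I$. Select the files whose intervals meet $\xi+\mathbb Z$. Each file is selected with probability equal to its entry.

The CC also keeps a *mode* $\omega$. Under the law $\nu$, the mode is "work" with probability $1-q$. Otherwise it is a *probe*, which is a rounding of $z$ with a fresh offset.

**Signals.** A period may emit a non-empty signal $\sigma\subseteq\{\text{mark},\text{test}\}$. The target probabilities $p_f(\sigma)$ are as follows.

- A request for a settled file emits "mark" and "test" independently, each with probability $\eta$.
- A request for an active file emits only "mark", with probability $\eta\,(1-q(1-z_f))$.
- A null request emits nothing.

**Algorithm 1 (PHR).**

1. **Initialise.** Set $y_f=M/F$ for all $f$.
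2. **Locked period.** If $\kappa>\delta$, go to Step 3. Otherwise cache $\mathcal I$ for one period. After a miss, multiply the odds $y_f/u_f$ of every $f\notin\mathcal I$ by $e^{\tilde\eta}$ and normalise. Repeat Step 2.
3. **Epoch.** Set $\mathcal B=\emptyset$ and $H_f=0$ for all $f$. Draw $\xi$ and $\omega\sim\nu$ independently. In each period $t$, let $\mathcal W^t$ be the rounding of the current $x$ with offset $\xi$. Cache $\mathcal W^t$ in work mode, and the probe otherwise. Then proceed as follows.
   - (a) If a probe has missed, stop the epoch.
   - (b) Otherwise, if $f_t\in\mathcal W^t$, emit "mark" with probability $\eta$ and, for settled $f_t$, independently emit "test" with probability $\eta$. With probability $q(1-z_{f_t})$, replace $\omega$ by a probe drawn conditionally on not containing $f_t$.
   - (c) Otherwise $f_t\notin\mathcal W^t$. If $\omega$ is a probe, emit $\sigma$ with probability $p_{f_t}(\sigma)/(qz_{f_t})$. In either mode, redraw $\omega$ from $\nu$.
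   - (d) If $f_t$ is tested for the first time in this epoch, stop with probability $qv_{f_t}/\eta$.
   - (e) If the epoch has not stopped, add $f_t$ to $\mathcal B$ if "mark" was emitted. If $f_t\in\mathcal W^t$ or "mark" was emitted, call the period *counted* and increase $H_{f_t}$ by one.
4. **Reinforce.** When the epoch stops, set $y_f^+=1-u_f(1-\eta)^{H_f}$ for all $f$, normalise, and go to Step 2.

The identity of $f_t$ is used only after a hit.

### C. Competitive bounds for PHR

We sketch the analysis here and complete it in Appendix A.

Steps (b) and (c) change the mode rarely, yet they produce independent marks and a stopping time that is independent of $\xi$. The $i$th request for $f$ in an epoch is then counted with probability about $1-u_f(1-\eta)^i$. Property 3 shows that these probabilities alone make the expected growth of $\log y_f$ pay for the misses on $f$, whatever the correlations between hits. There is no variance term, so the learning rate can equal the marking rate.

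The remaining overheads are proportional to $\delta$ times an *exposure* $X$, defined in Appendix A. We use three totals:

- $\bar X$ is the expected total exposure.
- $\bar n$ is the expected sum of $n$ over all epochs.
- $\bar Z$ is the expected number of locked misses plus uncounted epoch periods, excluding stopping periods.

We prove that, for every schedule $\mathcal A$,
$$\bar n\le4\delta\bar X+M,\tag{2}$$
$$\bar Z\le L(\mathcal A)+\frac{\Lambda(4K(\mathcal A)+M)}\eta+24\delta\bar X+\delta\bar n+2\delta\bar Z,\tag{3}$$
$$\mathbb EJ\le\bar Z+80\delta\bar X+11M,\tag{4}$$
$$\bar X\le750\log(4/\delta)\,(\bar Z+1/\eta).\tag{5}$$
Inequality (5) removes the horizon: exploration is charged to misses rather than to elapsed time.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for all $1\le M<F$, $w\ge1$ and $0<\epsilon\le1$. For every request sequence fixed in advance and every schedule $\mathcal A$, PHR satisfies*
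$$\mathbb EJ\le(1+\epsilon)L(\mathcal A)+c\Big(\frac F\epsilon+\frac1{\epsilon^2}\Big)\log^3\Big(\frac F\epsilon\Big)\,w\,\big(K(\mathcal A)+M\big).$$

Choosing $\epsilon=\min\{1,\max\{(wFK/L)^{1/2},(wK/L)^{1/3}\}\}$ gives a dynamic regret bound.

**Corollary 1.** *Let $L\ge1$ and $K\ge M$ be given to the CC. Against every schedule $\mathcal A$ with at most $L$ misses and $K$ fetches, PHR achieves*
$$\mathbb EJ-L(\mathcal A)=\tilde O\big(\sqrt{wFKL}+(wKL^2)^{1/3}+wFK\big).$$

One may always take $L=N$.

The model of [1] allows up to $U$ users per period, each requesting a file. In that case let $L$ count the user slots that are not served, and run PHR on one uniformly chosen slot per period, with fetch cost $\max(1,w/U)$. Multiplying the guarantee by $U$ shows that Theorem 1 holds with $\max(w,U)$ in place of $w$ on the right-hand side.

## V. Following the Optimal Cache Content: Lower Bounds

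The term $F/\epsilon$ is the cost of scanning the library for a file that has suddenly become popular. The term $1/\epsilon^2$ is the cost of comparing two files that compete for the last slot.

**Theorem 2.** *Let $1\le M<F$, $w\ge1$ and $0<\epsilon\le1$, and let $\pi$ be $(\epsilon,C)$-competitive, with null requests allowed as in Section III.*

1. *$C\ge(F-M+1)/(64\epsilon)$.*
2. *If $w=1$ and $\epsilon$ is below an absolute constant, then $C=\Omega\big(\epsilon^{-2}/\log^3(1/\epsilon)\big)$.*
3. *If $\pi$ is deterministic, then $C\ge\big(\binom FM-1\big)/(wM)$.*

Hence, for $F\ge2M$ and $w=1$,
$$C^*(\epsilon)=\tilde\Theta\Big(\frac F\epsilon+\frac1{\epsilon^2}\Big).$$

The schedules used for part 1 with $\epsilon=1$, and for part 3, never miss. These two bounds therefore apply also to the ordinary competitive ratio for the cost $J$. In particular, for every $w\ge1$ the randomised ratio lies between $(F-M+1)/64$ and $O(F\log^3F)$.

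## VI. Conclusions

A cache that sees only its hits can match the misses of any clairvoyant schedule to within a factor $1+\epsilon$, with no extra capacity. It pays $\tilde O(F/\epsilon+1/\epsilon^2)$ times that schedule's fetch cost, plus a start-up term. For $F\ge 2M$ and $w=1$, this price is necessary up to polylogarithmic factors.

The results assume equal file sizes and requests that do not react to the cache, and the constants are not optimised. Closing the logarithmic gap and treating files of unequal size remain open.

## Appendix A: Proof of Theorem 1

We use four properties, which are proved in Appendix C.

**Property 1.** *In every epoch, $\max(1,V)\le n\le M$, and the settled files satisfy $\sum v_f\le n/4$. The vectors $x$ and $z$ have entries in $[1-v_f,1]$ and sum at most $M$. All probabilities in Algorithm 1 are valid. Every rounded set $\mathcal S$ satisfies $|\mathcal S|\le M$ and $|\mathcal S\setminus\mathcal I|\le|\mathcal I\setminus\mathcal S|\le3n$.*

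Let $\tau$ be the period in which an epoch stops. If the horizon ends first, set $\tau=N+1$ and apply Step 4 for the purposes of the analysis.

**Property 2.** *Given $\xi$ and the earlier signals of an unfinished epoch, the mode has law $\nu$. A request for $f$ then causes a stop in (a) with probability $q(1-z_f)$, and emits $\sigma$ with probability $p_f(\sigma)$. Given $\tau$, the non-null requests before $\tau$ are marked independently with probability $\eta$, and $\xi$ is uniform and independent of these marks.*

**Property 3.** *Let $0<y<1$, $y_{(i)}=1-(1-y)(1-\eta)^i$ and $\rho\ge0$. Let $H$ be a sum of $G$ indicators with arbitrary dependence, the $i$th having mean at least $\rho y_{(i)}$. Then*
$$\mathbb E\log\frac{y_{(H)}}y\ge\rho\,(y_{(G)}-y).$$

**Property 4.** *Let $y'$ be the normalisation of $y^+$. For all $\mathcal S,\mathcal U\subseteq\mathcal F$ with $|\mathcal S|\le M$,*
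$$\Phi_{\mathcal S}(y')\le\Phi_{\mathcal U}(y^+)+\Lambda|\mathcal S\triangle\mathcal U|+\eta\delta .$$

Expectations concerning one epoch are conditional on the history at its start. They are summed over epochs by the tower property.

### A. Length of an epoch

Suppose period $t$ carries the $i$th request for $f$ since the epoch began. Put $\tilde a_t=v_f(1-\eta)^{i-1}$. Put $a_t=\tilde a_t$ if $f$ is settled, and $a_t=v_f$ if it is active. Define
$$X=\sum_{t<\tau}a_t,\qquad Y=\sum_{t<\tau}\tilde a_t,\qquad \theta=\frac{2\eta X}n,$$
and let $Z$ be the number of uncounted periods before $\tau$. A subscript restricts these quantities to the requests for a file or a set of files.

The hazard $h_t=P(\tau=t\mid\tau\ge t)$ satisfies
$$qa_t/2\le h_t\le2qa_t\le1/2.\tag{6}$$
For an active file this holds because $h_t=q(1-z_f)$. For settled files, note that the stopping rules of different files are independent. The rule of a settled file fires at $t$ with probability $q\tilde a_t$, and fires at all with probability at most $qv_f/\eta<1/2$.

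By (6),
$$P(\tau\le N)=\sum_th_tP(\tau\ge t)\le4q\,\mathbb EX .$$
Multiply by $n$ and sum over epochs. At most one epoch fails to stop, and it has $n\le M$. This proves (2). Since $n\ge1$, the total $\bar n$ also bounds the expected number of epochs.

Given $\tau>t$, (6) shows that $\sum_{t<s<\tau}a_s$ has mean at most $2/q$. Hence $\mathbb EX^2\le2(1+2/q)\mathbb EX\le6\mathbb EX/q$, and
$$\mathbb E[\theta X]\le12\,\mathbb EX/D\le12\delta\,\mathbb EX.\tag{7}$$

Fix an active $f$, and let $\pi_i$ be the probability that its $i$th request precedes $\tau$. Each of its requests has hazard at least $qv_f/2\ge\eta/4$, so $\sum_{i>j}\pi_i\le4\pi_j/\eta$. The identity $1=(1-\eta)^{i-1}+\sum_{j<i}\eta(1-\eta)^{j-1}$ then gives $\sum_i\pi_i\le5\sum_i\pi_i(1-\eta)^{i-1}$. Therefore
$$\mathbb EX\le5\,\mathbb EY.\tag{8}$$

Given $\tau$, the $i$th request for $f$ is uncounted with probability at least $u_f(1-\eta)^i$, provided it precedes $\tau$. Consequently
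$$\mathbb EY_f\le6\,\mathbb EZ_f\qquad\text{whenever } v_f\le3u_f.\tag{9}$$

### B. Sampling cost

*1) One file.* Condition on $\tau$ and fix $f\in\mathcal F$ with $G$ requests before $\tau$. Write $y_{(i)}=1-u_f(1-\eta)^i$.

At the $i$th request, let $b'$ be the sum of $v$ over the other files already marked. It is independent of the marks of $f$, and $\mathbb E[b'\mid\tau]\le\eta Y\le\eta X$. There are three cases in (1).

- If none of the first $i$ requests for $f$ is marked, the period is uncounted with probability at most $u_f+v_fy_fb'/n$. Here we used $v_f-u_f\le v_fy_f$.
- If $f$ was marked earlier and is active, that probability is at most $4v_fb'/(3n)$. Indeed, $(b-n)_+\le b'$ because $v_f\le1\le n$, and $b_a\ge3n/4$ whenever $b>n$.
- In all other cases the period is counted.

Thus the period is uncounted with probability at most
$$1-y_{(i)}+\theta v_f\Big[(1-\eta)^iy_f+\mathbb I\{f\text{ active}\}\big(1-(1-\eta)^i\big)\Big]\le1-y_{(i)}+\theta\min(y_{(i)},a_t).\tag{10}$$
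Property 3 now gives
$$\mathbb E\Big[\log\frac{y_f^+}{y_f}\,\Big|\,\tau\Big]\ge(1-\theta)_+(y_{(G)}-y_f),\qquad y_{(G)}-y_f=\eta\frac{u_f}{v_f}Y_f\le\eta X_f.\tag{11}$$
Also,
$$\sum_{i=1}^G(1-y_{(i)})=\frac{1-\eta}\eta(y_{(G)}-y_f)\le\frac{y_{(G)}-y_f}{\tilde\eta}.$$
Summing (10) over $i$ and using (11), we obtain
$$\mathbb E\Big[Z_f-\frac1{\tilde\eta}\log\frac{y_f^+}{y_f}\,\Big|\,\tau\Big]\le2\theta X_f.\tag{12}$$

*2) One epoch.* Let the epoch occupy periods $s,\dots,e$, and put $\mathcal U=\bigcup_{t=s}^e\mathcal A^t$. This set is determined by $\tau$. Apply (12) to the files in $\mathcal U$.

For $f\notin\mathcal U$, the update raises $\Phi_{\mathcal U}$ by exactly $\tilde\eta H_f$, and $\mathcal A$ misses all $Z_f+H_f$ requests. It also misses all null requests. Let $L_{s,e}$ be the number of its misses in the epoch. Then (7) gives
$$\mathbb E\Big[Z+\frac{\Phi_{\mathcal U}(y^+)-\Phi_{\mathcal U}(y)}{\tilde\eta}\Big]\le\mathbb EL_{s,e}+24\delta\,\mathbb EX.\tag{13}$$
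Put $k=\sum_{t=s}^e|\mathcal A^t\triangle\mathcal A^{t-1}|$. The log-odds of $y$ lie in $[-\Lambda,\Lambda]$. Together with Property 4, this gives
$$\Phi_{\mathcal U}(y)\le\Phi_{\mathcal A^{s-1}}(y)+\Lambda k,\qquad \Phi_{\mathcal A^e}(y')\le\Phi_{\mathcal U}(y^+)+\Lambda k+\eta\delta.\tag{14}$$

*3) Locked periods.* After a locked miss, every set $\mathcal S$ satisfies
$$\Phi_{\mathcal S}(y^+)-\Phi_{\mathcal S}(y)=\sum_{f\notin\mathcal I}\log\big(1+(e^{\tilde\eta}-1)y_f\big)-\tilde\eta|\mathcal S\setminus\mathcal I| .$$
The sum is at most $2\eta V\le\eta\delta$. By Property 4, for $|\mathcal S|\le M$,
$$\Phi_{\mathcal S}(y')\le\Phi_{\mathcal S}(y)+2\eta\delta-\tilde\eta|\mathcal S\setminus\mathcal I|.\tag{15}$$
If $\mathcal A$ has a hit in this period, then $\mathcal A^t\setminus\mathcal I\ne\emptyset$. Hence
$$1+\frac{\Phi_{\mathcal A^t}(y')-\Phi_{\mathcal A^t}(y)}{\tilde\eta}\le\mathbb I\{f_t\notin\mathcal A^t\}+2\delta.\tag{16}$$
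In any locked period, passing from $\mathcal A^{t-1}$ to $\mathcal A^t$ changes the potential by at most $\Lambda|\mathcal A^t\triangle\mathcal A^{t-1}|$.

*4) Summation.* The potential is non-negative. By convexity of $-\log(1-x)$, its initial value satisfies
$$F\log\frac F{F-M}\le2M\log F\le M\Lambda .$$
Moreover, $\sum_t|\mathcal A^t\triangle\mathcal A^{t-1}|\le2K(\mathcal A)$. Summing (13), (14) and (16) proves (3).

### C. Switching cost

*1) Changes of mode.* Given $\tau\ge t$, (1) shows that $P(f_t\notin\mathcal W^t)\le a_t$. By Property 2, rule (c) therefore changes the mode with probability at most $2qa_t$. Rule (b) changes it with probability at most $qa_t$.

Each change costs at most $6n$ fetches, by Property 1. Since $P(\tau\ge t)\le2P(\tau>t)$, the expected total in an epoch is at most $36\delta\,\mathbb EX$.

*2) Changes of the working set.* Let $b$ denote its value at the end of the epoch. Unmarked coordinates of $x$ only decrease, and by at most $b$ in total. When $f$ is marked, $x_f$ jumps by at most $v_f$. Afterwards it decreases by at most $v_f$, because $(b-n)_+/b_a$ is non-decreasing as $\mathcal B$ grows. So the total $\ell_1$ variation of $x$ is at most $3b$.

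A change of $\ell_1$ size $\Delta$ moves every interval endpoint by at most $\Delta$. It thus changes the membership of each file with probability at most $2\Delta$. The expected number of these fetches is at most
$$6F\,\mathbb Eb\le6F\eta\,\mathbb EX\le3\delta\,\mathbb EX .$$

*3) Transitions.* Route all transitions through the sets $\mathcal I$. The first fill costs $M$. Entering and leaving an epoch cost at most $3n$ each.

Suppose an epoch changes $(y,\mathcal I,V)$ to $(y',\mathcal I',V')$. Summing $1=u_f+(y_f-y_f')+y_f'$ over $\mathcal I\setminus\mathcal I'$ gives
$$|\mathcal I'\setminus\mathcal I|\le V+V'+\sum_f(y_f-y_f')_+\le V+V'+\eta X .$$
The last step uses $\sum_f(y_f-y_f')_+=\sum_f(y_f'-y_f)_+\le\sum_f(y_f^+-y_f)$ and (11). Here $V\le n$. Also, $V'$ is at most the value of $n$ in the next epoch, or at most $1$ if a locked period follows.

A locked period leaves $\mathcal I$ unchanged. Indeed, (15) gives $\Phi_{\mathcal I}(y')\le2\delta<\log2$, so $y_f'>1/2$ exactly for $f\in\mathcal I$.

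Altogether the expected number of fetches is at most $40\delta\bar X+9\bar n+M$. Every miss of PHR is a locked miss, an uncounted period or a stopping period, so it has at most $\bar Z+\bar n$ misses in expectation. With (2), this proves (4).

### D. Bound on the exposure

Put $\lambda=\log(4/\delta)$ and
$$\Psi=\log\min\{1,\max(\kappa,\delta/2)\}\in[-\lambda,0].$$
By (15), a locked miss raises $\Psi$ by at most $4\eta$. We claim that every epoch satisfies
$$\mathbb EY\le\frac6\eta\mathbb E[\Psi-\Psi']+75\lambda\,\mathbb EZ+12\delta\,\mathbb EX+6,\tag{17}$$
where primes denote values after the update.

If $\kappa\ge1$, then $\Psi'\le\Psi=0$ and $v_f\le3u_f$ for all $f$. So (17) follows from (9).

Now let $\delta<\kappa<1$. Let $\mathcal O$ consist of the null request and the files outside $\mathcal I$. Since $V<1/2$, its members have $u_f>1/2$ and $v_f=1$. Hence $\mathbb EY_{\mathcal O}\le6\mathbb EZ$ by (9). Define
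$$\alpha=\frac1\kappa\sum_{f\in\mathcal I}\log\frac{y_f^+}{y_f}\in[0,1],\qquad \beta=\frac{\tilde\eta}\kappa\sum_{f\notin\mathcal I}H_f .$$
Property 4 gives $\kappa'\le\kappa(1-\alpha+\beta+\eta)$. Therefore
$$\Psi'-\Psi\le\log\max\{\tfrac12,\,1-\alpha+\beta+\eta\}\le-\alpha/2+\beta+\eta .$$
We also always have $\Psi'-\Psi\le\log(1/\delta)\le\lambda-\alpha/2$.

Let $E$ be the event that some file outside $\mathcal I$ is marked before $\tau$. Let $\beta_0$ be the part of $\beta$ due to periods in which $f_t\in\mathcal W^t$ and $f_t$ was not marked earlier. Outside $E$ we have $\beta=\beta_0$, so
$$\Psi'-\Psi\le-\alpha/2+\beta_0+\lambda\,\mathbb I\{E\}+\eta.\tag{18}$$

A union bound gives $P(E\mid\tau)\le\eta Y_{\mathcal O}$. An unmarked file outside $\mathcal I$ has $x_f\le y_f\le\kappa$, so $\mathbb E[\beta_0\mid\tau]\le2\eta Y_{\mathcal O}$. Finally, (11) and $v_f\le3u_f/\kappa$ give
$$\mathbb E[\alpha\mid\tau]\ge\frac\eta3(Y_{\mathcal I}-\theta X).$$
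Substituting these bounds in (18) and using (7),
$$\mathbb EY_{\mathcal I}\le\frac6\eta\mathbb E[\Psi-\Psi']+6(2+\lambda)\mathbb EY_{\mathcal O}+12\delta\,\mathbb EX+6 .$$
Adding $\mathbb EY_{\mathcal O}$ and using $\lambda\ge2$ proves (17).

The sum of $\Psi-\Psi'$ over all epochs is at most $\lambda$ plus $4\eta$ per locked miss. Hence (8), (17) and (2) give
$$\bar X/5\le6\lambda/\eta+75\lambda\bar Z+36\delta\bar X+6M .$$
Since $36\delta\le1/10$ and $M\le1/\eta$, this proves (5).

### E. Total cost

By (5) and the choice of $\delta$, we have $\delta\bar X\le0.00075\,\epsilon(\bar Z+1/\eta)$. Inequalities (2)–(4) then give
$$(1-0.022\epsilon)\bar Z\le L(\mathcal A)+O\big(\Lambda(K(\mathcal A)+M)/\eta\big),\qquad \mathbb EJ\le(1+0.06\epsilon)\bar Z+O(1/\eta).$$
The ratio of the two coefficients is at most $1+\epsilon$. Moreover,
$$\Lambda/\eta=O\big((F/\delta+1/\delta^2)\log(F/\delta)\big),\qquad 1/\delta=O\big(\log(2/\epsilon)/\epsilon\big).$$
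This proves the theorem for $w=1$.

For $w>1$, keep each period independently with probability $1/w$, and run Algorithm 1 on the kept periods. In every period, hold the content that it would use in the next kept period. This content is independent of whether the current period is kept. The expected number of misses is therefore $w$ times the expected number of kept misses.

The restriction of $\mathcal A$ to the kept periods has $L(\mathcal A)/w$ misses in expectation and at most $K(\mathcal A)$ fetches. Multiply the bound for $w=1$ by $w$, and add at most $wM$ for fetches after the last kept period. ∎

## Appendix B: Proof of Theorem 2

### A. Reduction to one slot

Put $F'=F-M+1\ge2$. For each horizon $N$, we construct a one-slot policy on $F'$ files with the same $\epsilon$ and $C$, and with an additive constant independent of $N$. There is nothing to prove for $M=1$.

For $M>1$, call the other $M-1$ files *fillers*, and simulate $\pi$ on a padded sequence. Each simulated period carries the next real request with probability $\rho$, and a uniformly chosen filler otherwise. At a real request, hold the non-filler that $\pi$ holds, if there is one. If $\pi$ holds two or more, give up and make no further fetches. Until this happens, the cost is at most that of $\pi$.

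Comparison with the schedule that holds only the fillers gives $\mathbb EJ(\pi)\le B$, where $B=2N+CwM+c_0$. Whenever $\pi$ lacks a filler, it misses with probability at least $(1-\rho)/M$. The expected number of such periods is thus at most $MB/(1-\rho)$.

Giving up requires a real request in such a period, so it has probability at most $\rho MB/(1-\rho)$. Choose $\rho$ so that this is at most $1/N$. Giving up then adds at most $1$ to the expected cost.

Any one-slot schedule extends to the padded sequence by adding the fillers. The new policy therefore has additive constant $c_0+CwM+1$.

### B. The term $F/\epsilon$

Put $p=\min(1,4\epsilon)$ and $\ell=\lfloor wF'/(2p)\rfloor\ge1$. Divide time into independent windows of $\ell$ periods. With probability $p$, a uniformly chosen file is requested throughout a window. Otherwise the window contains only null requests. Per window, the schedule that fetches each chosen file has $(1-p)\ell$ misses and at most $p$ fetches in expectation.

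Fix the past and the coins of the one-slot policy. Let $j$ be the number of distinct files it would hold in the window if it saw no hit. Its expected number of hits is at most $\ell pj/F'$.

It fetches the $(i+1)$th of these files unless one of the first $i$ was chosen. For $j\ge1$, its expected number of fetches is therefore at least
$$\sum_{i=1}^{j-1}(1-pi/F')\ge(j-1)/2 .$$
Since $\ell p/F'\le w/2$, its expected cost is at least $\ell(1-p/F')$. This also holds for $j=0$.

Letting the number of windows grow gives
$$Cwp\ge\ell\big(p/2-\epsilon(1-p)\big)\ge\ell p/4 .$$
Finally, $\ell\ge wF'/(16\epsilon)$, which proves part 1.

### C. The term $1/\epsilon^2$

We use the following result.

**Theorem 3 (Dekel, Ding, Koren and Peres [6]).** *There is an absolute constant $c_1>0$ with the following property. For all large $T$ and every randomised two-armed bandit player, there are fixed losses $\ell_t(j)\in[0,1]$, $t\le T$, on which the player's expected loss plus expected number of switches exceeds the loss of the best arm by at least $c_1T^{2/3}/\log T$.*

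Given such losses, request file $j\in\{1,2\}$ with probability $(1-\ell_t(j))/2$, and make a null request otherwise, independently across periods.

A one-slot policy defines a bandit player. If the policy holds $j\in\{1,2\}$, the player pulls arm $j$ and simulates the hit from the observed loss. Otherwise it repeats its previous arm and reports a miss. Every switch is a fetch, and the miss probability is at least $(1+\ell_t(\text{arm}))/2$.

Concatenate blocks of length $T$, choosing their losses in turn by Theorem 3. The randomness of earlier blocks serves as the player's private coins. The schedule that holds the best file of each block has at most one fetch and $T$ misses per block. Letting the number of blocks grow gives
$$C\ge\frac{c_1T^{2/3}}{2\log T}-\epsilon T .$$
Take $T=\big\lfloor\big(c_1/(12\epsilon\log(1/\epsilon))\big)^3\big\rfloor$. For small $\epsilon$ we have $\log T\le3\log(1/\epsilon)$, so $C\ge c_1T^{2/3}/(12\log(1/\epsilon))$. This proves part 2.

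### D. Deterministic policies

From any history, consider the contents that $\pi$ would use if all further periods were misses. For any set $\mathcal S$ of $M$ files, we can force such misses by requesting files of $\mathcal S$, until the content equals $\mathcal S$.

If some $\mathcal S$ never appears, then $\pi$ has unbounded cost against a schedule of bounded cost. Otherwise let $\mathcal S$ be the last set to make its first appearance. Then $\pi$ misses at least $\binom FM-1$ times, while a schedule pays at most $wM$ and never misses. Repeating the construction proves part 3. ∎

## Appendix C: Proofs of Properties 1–4

### A. Proof of Property 1

Since $\sum_f(1-v_f)=M-n$, we have $n\le M$. Also, $v_f-u_f\ge\min(y_f,2u_f)$.

If every file in $\mathcal I$ has $y_f\ge1/2$, summing over $\mathcal I$ gives $n\ge V$. Otherwise every file outside $\mathcal I$ has $y_f<1/2$, and summing over these files gives $n\ge V$.

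Next, $\min(\kappa,1)\le3V$, so $\sum_{f\in\mathcal I}v_f\ge1$. If every file outside $\mathcal I$ has $y_f\le2/3$, then $n\ge(1-V)+V=1$. Otherwise some $M+1$ files have $y_f>2/3$. Their $u_f$ sum to at least $1$, and again $n\ge1$.

The settled files have $\sum v_f\le Fn/(2D)\le n/4$. Hence $\sum_f z_f\le M-n+n/2+n/4\le M$. It also follows that $(b-n)_+\le b_a$, which gives the stated range of the entries.

If $b\le n$, then
$$\sum_fx_f=M-b+\sum_{f\in\mathcal B}\Big(u_f+\frac bn(v_f-u_f)\Big)\le M .$$
If $b>n$, the sum is $M-n+b-(b-n)=M$.

For active files, $qz_f\ge\delta/(2F)\ge\eta$. For settled files, $qz_f=q\ge2\eta$ and $qv_f/\eta<1/2$. So the probabilities in Algorithm 1 are valid.

A rounded set $\mathcal S$ has at most $M$ elements. The intervals of $\mathcal I$ are consecutive, so
$$|\mathcal I\setminus\mathcal S|\le\sum_{f\in\mathcal I}v_f+1\le V+n+1\le3n .$$
Finally, $|\mathcal S|\le|\mathcal I|$ gives $|\mathcal S\setminus\mathcal I|\le|\mathcal I\setminus\mathcal S|$. ∎

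### B. Proof of Property 2

We use induction on the period, conditioning on $\xi$ and the earlier signals. These determine $\mathcal W^t$. Suppose $\omega\sim\nu$, and put $f=f_t$. Let $E$ be the event that $\omega$ is a probe without $f$. It has probability $q(1-z_f)$, and it is exactly the event of a stop in (a).

If $f\in\mathcal W^t$, rule (b) emits each $\sigma$ with overall probability $p_f(\sigma)$, using coins independent of $\omega$. Given the signal and no stop, $\omega$ has law $\nu(\cdot\mid E^c)$. Replacing it with probability $\nu(E)$ by a draw from $\nu(\cdot\mid E)$ restores the law $\nu$.

If $f\notin\mathcal W^t$, a probe containing $f$ is present with probability $qz_f$. Rule (c) therefore emits $\sigma$ with overall probability $p_f(\sigma)$. The fresh draw restores $\nu$.

In both cases the law of the outcome depends only on $f$. So the outcomes can be generated independently across periods and independently of $\xi$. An active file is marked with probability $\eta$ given no stop. The marks of a settled file are independent of its tests and of the coin in (d). The statement conditional on $\tau$ follows. ∎

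### C. Proof of Property 3

The sequence $y_{(j)}$ is positive, increasing and concave. Hence the increments $d_j=\log(y_{(j)}/y_{(j-1)})$ are non-negative and non-increasing. Setting $d_{G+1}=0$, we have
$$\log\frac{y_{(H)}}y=\sum_{j=1}^G(d_j-d_{j+1})\min(H,j).$$
The quantity $\min(H,j)$ is at least the sum of the last $j$ indicators. Taking expectations gives
$$\mathbb E\log\frac{y_{(H)}}y\ge\rho\sum_{j=1}^Gd_j\,y_{(G+1-j)}\ge\rho\sum_{j=1}^Ge_j\frac{y_{(G+1-j)}}{y_{(j)}},$$
where $e_j=y_{(j)}-y_{(j-1)}$ and we used $d_j\ge e_j/y_{(j)}$.

Pair $j$ with $j'=G+1-j>j$, and put $R=y_{(j')}/y_{(j)}\ge1$. Since $e_j\ge e_{j'}$ and $R-1\ge1-1/R$,
$$e_jR+e_{j'}/R\ge e_j+e_{j'} .$$
The last sum is therefore at least $\sum_je_j=y_{(G)}-y$. ∎

### D. Proof of Property 4

Capping raises $\Phi_{\mathcal U}$ by at most $-F\log(1-\gamma)\le2F\gamma$. After capping, replacing $\mathcal U$ by $\mathcal S$ costs at most $\Lambda|\mathcal S\triangle\mathcal U|$.

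While the log-odds fall at unit speed, the entries sum to at least $M$. The derivative of $\Phi_{\mathcal S}$ is then
$$\sum_{f\text{ not frozen}}\big(\mathbb I\{f\in\mathcal S\}-y_f\big)\le M-(M-F\gamma)=F\gamma .$$
This phase lasts at most $2\Lambda$. Capping and lowering together therefore add at most
$$4F\gamma\Lambda=12F\eta^3\log(1/\eta)\le6\eta^2\delta\log(1/\eta)\le\eta\delta .$$
∎
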